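\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Cp}{\mathbb{C}^{+}}
\newcommand{\ICV}{\Sigma_{T-h,T}}
\newcommand{\om}{\omega}

\begin{document}

\title{\Large A Short Proof of the Limiting Portfolio Risk of Shrinkage
Estimators with High Frequency Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the formula of Liu, Xia and Yu (2016) for the
limiting out-of-sample variance of a minimum variance portfolio built from a
shrinkage estimator of the integrated covariance (ICV) matrix. The proof rests on
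one leave-one-out identity and one elementary inequality. They yield the limiting
spectral distribution, the boundary values of its Stieltjes transform, the
Ledoit--P\'ech\'e formula and the limit of the loss, so none of these has to be
quoted. The original statement is false as printed, because an exponent is
misprinted and two hypotheses are missing. We prove the corrected statement
whenever $p/n\to y>0$ and show that none of the corrections can be omitted. The
added hypothesis on the ICV is necessary as well as sufficient, and we also find
the limit when it fails.
\end{abstract}

\noindent{\small\textit{Some key words}: Portfolio Choice; Integrated Covariance
Matrix; Shrinkage Function; Leave-One-Out.}

\section{Introduction}

A portfolio chosen in the manner of Markowitz (1952) is only as good as the
covariance estimate behind it. When the number of assets $p$ is comparable to the
sample size $n$, a common remedy for estimation error is to keep the sample
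eigenvectors and shrink the eigenvalues. To choose the shrinkage, one needs to
know the resulting out-of-sample variance. Ledoit and Wolf (2017) found its limit
for independent and identically distributed returns. Liu, Xia and Yu (2016, LXY
hereafter) stated the analogue for high frequency returns with time varying
volatility. This is their main result, Theorem 3.1.

The proof in LXY is brief because it draws on a long chain of earlier work. The
limiting spectrum comes from Zheng and Li (2011), who build on the
Mar\v{c}enko--Pastur theorem (see Silverstein, 1995). The eigenvectors are handled
by two theorems of Ledoit and P\'ech\'e (2011), which use the boundary analysis of
Silverstein and Choi (1995). Finally, quadratic forms in the vector of ones are
replaced by traces through a lemma of Bai and Silverstein (1998). That lemma
concerns random vectors, and the replacement can fail for a fixed one.

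Two later contributions are closest to ours. Benaych-Georges (2022) shortened one
link of the chain. Using Gaussian integration by parts and concentration, he
proved, in probability, the Ledoit--P\'ech\'e relation between two Stieltjes
transforms. Convergence of the spectrum, existence of boundary values and fixed
vectors are outside the scope of his note. Stark, K\"ostenberger and D\"ornemann
(2026) treated fixed vectors in a regression setting, without assuming normality.
They start from the Mar\v{c}enko--Pastur theorem and the explicit two-resolvent
limits of Stark and D\"ornemann (2026), and reach general functions by a density
argument, which we also use.

Our proof is simpler than these routes in three ways. First, it quotes no limit
theorem of random matrix theory. Its only probabilistic inputs are Gaussian
concentration and the usual bound on the norm of a Gaussian matrix. No integration
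by parts, trace lemma or bound on a random denominator is needed. Second, the
two-resolvent limit is never computed. One calculation (Lemma \ref{lem:loo}) shows
that the ICV placed between two resolvents is asymptotically a function of the
sample matrix alone. The same calculation with one resolvent gives both the
Mar\v{c}enko--Pastur equation and the Ledoit--P\'ech\'e relation. Third, one
inequality (Lemma \ref{lem:cube}) gives both the uniqueness of the limit and its
boundary values.

The individual devices have precedents. Combining concentration with the deletion
of one observation follows Louart and Couillet (2018) and Chouard (2022), who also
uses the companion resolvent; for exchangeability in this context see Yaskov
(2015). The two-resolvent identity is the principle behind generalized
cross-validation (Craven and Wahba, 1979; Hastie et al., 2022), and Rubio, Mestre
and Palomar (2012) gave a related risk estimate for linearly shrunk portfolios.
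The inequality is adapted from the analysis of free convolution by Biane (1997).
Our contribution is to arrange these devices so that they replace the whole chain,
and to determine when the formula of LXY is true.

Section 2 describes the model. Section 3 states the theorems. Section 4 shows why
the original statement has to be corrected and treats the remaining cases.
Conclusions are drawn in Section 5, and the theorems are proved in the appendix.

\section{Minimum Variance Portfolios: The Setup}

The log-prices of $p$ assets follow a process in the class $\mathcal C$ of Zheng
and Li (2011),
\[
dX_t=\mu_t\,dt+\gamma_t\Lambda\,dB_t,\qquad t\in[T-h,T].
\]
Here $B$ is a standard Brownian motion in $\mathbb R^p$, $\gamma$ is a scalar
c\`adl\`ag process, and $\Lambda$ is a $p\times p$ matrix with
$\tr(\Lambda\Lambda')=p$. The ICV is
\[
\ICV=\theta_p\Lambda\Lambda',\qquad \theta_p=\int_{T-h}^T\gamma_t^2\,dt .
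\]
Let $\one$ be the vector of ones. A positive definite estimator $\widehat\Sigma$
leads to the minimum variance weights
$\widehat\Sigma^{-1}\one/\one'\widehat\Sigma^{-1}\one$. Its loss is the true
variance of that portfolio,
\[
\mathcal L(\widehat\Sigma,\ICV)=
\frac{\one'\widehat\Sigma^{-1}\ICV\widehat\Sigma^{-1}\one}
{(\one'\widehat\Sigma^{-1}\one)^2}.
\]

\section{The Shrinkage Estimators and Their Loss}

\subsection{The initial estimator and its regularization}

Prices are observed at $T-h=\tau_0<\dots<\tau_n=T$. With
$\Delta X_k=X_{\tau_k}-X_{\tau_{k-1}}$, the time variation adjusted realized
covariance matrix is
\[
S=\frac{\sum_{j=1}^n|\Delta X_j|^2}{n}
\sum_{k=1}^n\frac{\Delta X_k\Delta X_k'}{|\Delta X_k|^2}.
\]
Let $v_1,\dots,v_p$ be its eigenvalues and $u_1,\dots,u_p$ corresponding
orthonormal eigenvectors. Its empirical spectral distribution (ESD) puts mass
$1/p$ at each $v_i$, and $F$ will denote the limit of the ESD. We identify
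measures with their distribution functions. The Stieltjes transform of a finite
measure $G$ is $s_G(z)=\int(v-z)^{-1}dG(v)$, for $z$ in the upper half-plane
$\Cp$.

\begin{definition}[Class $\mathcal S$]
The class $\mathcal S$ consists of the positive definite estimators
$\widehat\Sigma=\sum_i g_n(v_i)u_iu_i'$, where $g_n$ may depend on $S$ and
$g_n(x)\to g(x)$ almost surely at each point $x$ of the support of $F$, for a
nonrandom continuously differentiable function $g$.
\end{definition}

Since the limit of the loss involves $1/g$, we take $g$ to be positive, and we
extend it to a positive continuous function on $\mathbb R$.

\subsection{The limit of the loss}

The assumptions of LXY are the following.
\begin{description}
\item[(A.i)] The drift is zero, and $\gamma$ is independent of $B$.
\item[(A.ii)] Almost surely $1/C_0<|\gamma_t|<C_0$ for all $t$ and $p$, with $C_0$
a constant.
\item[(A.iii)] The eigenvalues of $\Lambda\Lambda'$ lie in a fixed compact subset
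of $(0,\infty)$.
\item[(A.iv)] Almost surely $\theta_p\to\theta>0$.
\item[(A.v)] Almost surely the ESD of $\ICV$ converges weakly to a distribution
$H$.
\item[(A.vi)] The times $\tau_k$ are independent of $B$, and
$n\max_k(\tau_k-\tau_{k-1})$ is bounded.
\end{description}
As in the proofs of LXY, $\Lambda$, $\theta$ and $H$ are treated as nonrandom, and
$(\gamma,\tau)$ as jointly independent of $B$. An independent random $\Lambda$ is
covered by conditioning.

Two more conditions are required. Write $e=\one/\sqrt p$, and let $G_p$ put mass
$(q_j'e)^2$ at $t_j$, where $\ICV=\sum_jt_jq_jq_j'$ is a spectral decomposition.
\begin{description}
\item[(B.i)] Almost surely $G_p\to H$ weakly.
\item[(B.ii)] There is a closed set $N$ of $F$-measure zero, possibly empty, such
that almost surely $\max_i1/g_n(v_i)$ stays bounded and, for every $\eta>0$,
\[
\max\{|g_n(v_i)-g(v_i)|:\operatorname{dist}(v_i,N)>\eta\}\to0 .
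\]
\end{description}

For $x>0$ put $\breve s_F(x)=\lim_{z\in\Cp\to x}s_F(z)$ and
\[
\delta(x)=\frac{x}{|1-y-yx\,\breve s_F(x)|^2}.
\]
We shall prove that this limit exists and that the denominator is not zero. The
value $\delta(0)$, which LXY leave unspecified, matters only if $y>1$. In that
case it is the unique positive root $d$ of
\begin{equation}\label{eq:zero}
y\int\frac{t}{t+(y-1)d}\,dH(t)=1 .
\end{equation}

\begin{thm}\label{thm:loss}
Assume (A.i)--(A.vi) and $p/n\to y\in(0,\infty)$. Then, almost surely, the ESD of
$S$ has a nonrandom weak limit $F$. If $\widehat\Sigma\in\mathcal S$ and
(B.i)--(B.ii) hold, then
\begin{equation}\label{eq:main}
p\,\mathcal L(\widehat\Sigma,\ICV)\xrightarrow{a.s.}
\int\frac{\delta(x)}{g(x)^2}\,dF(x)\Big/\left(\int\frac{dF(x)}{g(x)}\right)^2 .
\end{equation}
\end{thm}

\begin{rem}
The statement in LXY has $g$ in place of $g^2$, although their proof ends with
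\eqref{eq:main}. It also omits (B.i) and (B.ii). Section 4 gives a counterexample
for each of these three points and shows that (B.i) cannot be weakened.
\end{rem}

\begin{rem}
Condition (B.i) appears in Bai, Miao and Pan (2007) and in Stark, K\"ostenberger
and D\"ornemann (2026). It reduces to (A.v) when $\Lambda\Lambda'$ is diagonal. By
concentration on the sphere, it also holds when the eigenvectors of
$\Lambda\Lambda'$ are Haar distributed, which corresponds to the rotation
invariant setting of Ledoit and Wolf (2017). Condition (B.ii) is of the kind used
by Ledoit and Wolf (2018), and is automatic when $g_n=g$. The set $N$ allows
uniformity to fail, for example, at the edges of the spectrum.
\end{rem}

\subsection{Interpretation of $\delta(x)$}

The function $\delta$ describes the true variance along the sample eigenvectors.
Define
\[
\Psi_p(x)=\frac1p\sum_{i=1}^p u_i'\ICV u_i\;\mathbb I(v_i\le x).
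\]

\begin{thm}\label{thm:psi}
Assume (A.i)--(A.vi) and $p/n\to y\in(0,\infty)$. Then, almost surely, for all
$x\neq0$,
\[
\Psi_p(x)\to\Psi(x):=\int_{(-\infty,x]}\delta(v)\,dF(v).
\]
\end{thm}

\begin{rem}
This is Theorem 3.2 of LXY, with no added hypothesis and without their restriction
$y\ne1$. By the Cauchy--Schwarz inequality, the limit \eqref{eq:main} is at least
$(\int dF/\delta)^{-1}$, with equality exactly when $g$ is proportional to
$\delta$, $F$-almost everywhere. This is the optimality property in their Lemma
3.1, up to a scale factor that does not affect the portfolio.
\end{rem}

\section{Robustness of the Limit}

\subsection{Three counterexamples}

In all three examples $\gamma_t=1$, $h=1$, the observations are equally spaced and
$y<1$. Assumptions (A.i)--(A.vi) hold, and $\int\delta\,dF=1$ by Theorem
\ref{thm:psi}.

First, take $\Lambda=I$ and $g_n=g=2$. Then $p\mathcal L=1$, whereas
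\eqref{eq:main} with $g$ in place of $g^2$ would give $2$.

Second, take $\Lambda\Lambda'=I+(ee'-qq')/2$, with $q$ a unit vector orthogonal to
$e$, and $g_n=g=1$. Then $p\mathcal L=3/2$ for every $p\ge2$, whereas the formula
gives $1$ with either exponent. So (B.i) cannot be dropped.

Third, take $\Lambda=I$. Let $g_n(x)=1+x$ if $x$ is an eigenvalue of $S$, and
$g_n(x)=1$ otherwise. The scalar factor in $S$ has a density and is independent of
the matrix factor, which is almost surely nonsingular for $n\ge p$. A fixed $x$ is
therefore almost surely not an eigenvalue. Thus $\widehat\Sigma\in\mathcal S$ with
$g=1$, and the formula gives $1$. However, $\widehat\Sigma=I+S$. Here $\Psi=F$, so
Theorem \ref{thm:loss}, applied to the fixed function $1+x$, gives the true limit
\[
\int(1+x)^{-2}dF(x)\Big/\left(\int(1+x)^{-1}dF(x)\right)^2 .
\]
This exceeds $1$ because $F$ has a density (see the appendix). So pointwise
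convergence of $g_n$ cannot replace (B.ii).

\subsection{Arbitrary orientation of the ICV}

Under (A.i)--(A.vi), every subsequence has a further subsequence along which $G_p$
converges almost surely to a nonrandom limit. The next result holds along
subsequences as well, so it covers all the models that (B.i) excludes. For a
continuously differentiable $f$, let
\[
(Df)(x)=f(x)-y\int\frac{f(x)-f(v)}{x-v}\,d\Psi(v),
\]
where the quotient is read as $f'(x)$ at $v=x$.

\begin{thm}\label{thm:general}
Assume (A.i)--(A.vi) and $p/n\to y\in(0,\infty)$.

(a) Suppose that $G_p\to G$ weakly, almost surely. Then there is a distribution
$F_G$ with Stieltjes transform $\int[t\{1-y-yzs_F(z)\}-z]^{-1}dG(t)$. If $g$ is
positive and continuously differentiable on $\mathbb R$, and (B.ii) holds with
$F_G$ in place of $F$, then, with $f=1/g$,
\[
p\,\mathcal L(\widehat\Sigma,\ICV)\xrightarrow{a.s.}
\int x\,(Df)(x)^2\,dF_G(x)\Big/\left(\int f\,dF_G\right)^2 .
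\]

(b) The convergence \eqref{eq:main} holds for all smooth positive functions
$g_n=g$ if and only if (B.i) holds.
\end{thm}

\begin{rem}
Stark, K\"ostenberger and D\"ornemann (2026) obtain limits of this type for
regression, in a different form. The operator $D$ is known from the theory of rank
one perturbations (Liaw and Treil, 2009). Bongiorno and Challet (2021) observed
that the eigenvalues $u_i'\ICV u_i$ need not be the best ones for a minimum
variance portfolio.
\end{rem}

\section{Conclusions}

The limiting loss of a shrinkage estimator can be derived from the effect of
deleting one return, together with one stability inequality. The argument covers
every $y>0$. It also shows that the formula of LXY describes all shrinkage
functions exactly when the vector of ones weights the spectrum of the ICV, in the
limit, as the trace does.

\section{Appendix}

After some preliminaries and two lemmas, we prove Theorem \ref{thm:psi} and deduce
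Theorem \ref{thm:loss}. Theorem \ref{thm:general} is proved last and is not used
for the other two. We rely on the following textbook facts; for the first two see
Davidson and Szarek (2001).
\begin{description}
\item[(T1)] If $\xi$ is a standard normal vector and $\phi$ is real and
$L$-Lipschitz, then
$\mathrm P(|\phi(\xi)-\E\phi(\xi)|>u)\le2\exp\{-u^2/(2L^2)\}$.
\item[(T2)] A $p\times n$ matrix of independent standard normals has expected
operator norm at most $\sqrt p+\sqrt n$.
\item[(T3)] Positive measures of bounded mass on a fixed compact interval converge
weakly if their Stieltjes transforms converge on a countable dense subset of
$\Cp$. If a transform $s$ extends continuously to an open real interval, the
measure has density $\pi^{-1}\Im s$ there. Its mass at $0$ is the limit of
$-zs(z)$ as $z=i\eta\to0$.
\end{description}

\paragraph{Notation.}
Put $\Sigma=\theta\Lambda\Lambda'$. This matrix is nonrandom, with spectrum in a
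fixed interval $[t_-,t_+]\subset(0,\infty)$. Since
$\ICV=(\theta_p/\theta)\Sigma$ and $\theta_p/\theta\to1$, we may replace $\ICV$ by
$\Sigma$ in $\mathcal L$, $\Psi_p$ and $G_p$. The ESD $H_p$ of $\Sigma$ tends to
$H$.

Following Dobriban and Sheng (2021), write $A\simeq\tilde A$ if
$\tr\{M(A-\tilde A)\}\to0$ almost surely for every nonrandom sequence of matrices
$M$ with bounded trace norm. This relation holds if the operator norm
$\|A-\tilde A\|$ tends to $0$. It is preserved under multiplication by nonrandom
matrices of bounded norm.

\paragraph{Removing the volatility.}
Let $\sigma_k^2=\int_{\tau_{k-1}}^{\tau_k}\gamma_t^2dt$. Conditioning on
$(\gamma,\tau)$ shows that $\Delta X_k=\sigma_k\Lambda\xi_k$, with independent
standard normal vectors $\xi_k$. Put
\[
\bx_k=(\theta/n)^{1/2}\Lambda\xi_k\sim N(0,\Sigma/n),\qquad
Y=(\bx_1,\dots,\bx_n),\qquad W=YY'.
\]
With $\rho_k=|\Lambda\xi_k|^2/p$, we have $S=\sum_kc_k\bx_k\bx_k'$, where
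$c_k=\sum_j\sigma_j^2\rho_j/(\theta\rho_k)$. Now $\E\rho_k=1$, and $\sqrt{\rho_k}$
is $O(p^{-1/2})$-Lipschitz in $\xi_k$. By (T1) and the Borel--Cantelli lemma,
$\max_k|\rho_k-1|\to0$ almost surely. As $\sum_j\sigma_j^2\to\theta$, also
$\max_k|c_k-1|\to0$. By (T1) and (T2), there is a constant $K$ such that almost
surely $\|W\|\le K-1$ eventually. Hence, almost surely,
\begin{equation}\label{eq:SW}
\|S-W\|\le\max_k|c_k-1|\,\|W\|\to0,
\end{equation}
and the spectrum of $S$ eventually lies in $[0,K]$.

For $z\in\Cp$ let $R_z=(YY'-z)^{-1}$ and $Q_z=(Y'Y-z)^{-1}$. They satisfy
$R_zW=I+zR_z$ and $Y'R_zY=I+zQ_z$. Define the bounded nonrandom sequence
\begin{equation}\label{eq:bp}
b_p(z)=1-\frac1n\E\tr(R_zW)=-\frac zn\,\E\tr Q_z .
\end{equation}

\begin{lem}\label{lem:loo}
For fixed $z,\zeta\in\Cp$,
\[
R_zW\simeq b_p(z)R_z\Sigma
\qquad\text{and}\qquad
R_zWR_\zeta\simeq b_p(z)b_p(\zeta)R_z\Sigma R_\zeta .
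\]
\end{lem}

\begin{proof}
We have $\|R_z\|\le1/\Im z$ and $\|R_zY\|\le\sup_{v\ge0}\sqrt v/|v-z|<\infty$. The
identity
\[
R_z(Y)-R_z(\tilde Y)=R_z(Y)\{Y(\tilde Y-Y)'+(\tilde Y-Y)\tilde Y'\}R_z(\tilde Y)
\]
then shows that $R_z$, in operator norm, is an $O(n^{-1/2})$-Lipschitz function of
$(\xi_1,\dots,\xi_n)$. The same is true of $Q_z$ and, since $R_zW=I+zR_z$, of the
four matrices in the lemma. By (T1) and Borel--Cantelli, each of the four is
equivalent to its expectation. It remains to compare the expectations.

Put $\bx=\bx_1$ and $R_z^-=(W-\bx\bx'-z)^{-1}$, which is independent of $\bx$. The
resolvent identity $R_z^--R_z=R_z^-\bx\bx'R_z=R_z\bx\bx'R_z^-$ gives
\[
R_z\bx=\beta R_z^-\bx,\qquad \beta=1-\bx'R_z\bx=-z(Q_z)_{11}.
\]
Exchangeability of the columns gives $\E\beta=b_p(z)$, and (T1) gives
$\beta-b_p(z)\to0$ in $L^4$. For a nonrandom real unit vector $a$, the variable
$\sqrt n\,a'R_z^-\bx$ is bounded in $L^4$, because given $R_z^-$ its real and
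imaginary parts are centered normal with bounded variance. Therefore, in $L^2$ and
uniformly in $a$,
\[
\sqrt n\,a'R_z\bx-b_p(z)\sqrt n\,a'R_z^-\bx\to0,\qquad
|(R_z^--R_z)a|=|R_z\bx|\,|\bx'R_z^-a|\to0 .
\]
All these resolvents are symmetric. So, uniformly in real unit vectors $a$ and $c$,
\begin{align*}
a'\E(R_zWR_\zeta)c&=n\,\E\{(a'R_z\bx)(\bx'R_\zeta c)\}\\
&=b_p(z)b_p(\zeta)\,n\,\E(a'R_z^-\bx\bx'R_\zeta^-c)+o(1)\\
&=b_p(z)b_p(\zeta)\,a'\E(R_z^-\Sigma R_\zeta^-)c+o(1)\\
&=b_p(z)b_p(\zeta)\,a'\E(R_z\Sigma R_\zeta)c+o(1).
\end{align*}
This proves the second relation. The same four lines, with $I,I,1$ in place of
$R_\zeta,R_\zeta^-,b_p(\zeta)$, prove the first.
\end{proof}

\begin{lem}\label{lem:cube}
Let $\varphi(\om)=\om+y\int t\om(\om-t)^{-1}dH(t)$. If $\om_j\in\Cp$,
$z_j=\varphi(\om_j)\in\Cp$ and $|z_j|\le r$ for $j=1,2$, then
$|\om_1-\om_2|^3\le C|z_1-z_2|$, where $C$ depends only on $r$, $y$ and $H$.
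\end{lem}

\begin{proof}
Since $\varphi(\om)-\om$ is bounded near infinity, the $\om_j$ are bounded in
terms of $r$, $y$ and $H$. Put $d\nu=yt^2dH$ and $a_j(t)=(\om_j-t)^{-1}$, so that
$z_j=\om_j+y\int t\,dH+\int a_j\,d\nu$. Then
$\Im z_j=\Im\om_j\,(1-\int|a_j|^2d\nu)$, and hence $\int|a_j|^2d\nu<1$. For
$\om_1\ne\om_2$ it follows that
\[
\left|\frac{z_1-z_2}{\om_1-\om_2}\right|\ge1-\Re\int a_1a_2\,d\nu
\ge\frac12\int|a_1-\bar a_2|^2d\nu
=\frac{|\om_1-\bar\om_2|^2}{2}\int|a_1a_2|^2d\nu .
\]
The last integral is bounded below because the $\om_j$ are bounded, and
$|\om_1-\bar\om_2|\ge|\om_1-\om_2|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:psi}]
Fix $z\in\Cp$ and write $b_p=b_p(z)$. For $v\ge0$, both $1/(v-z)$ and $z/(v-z)$
have nonnegative imaginary part. So \eqref{eq:bp} gives $\Im(b_p/z)\le0$ and
$\Im b_p\le0$. In particular, $|b_pt-z|\ge\Im z$ for $t\ge0$. Lemma \ref{lem:loo}
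turns $R_z(W-z)=I$ into $R_z(b_p\Sigma-z)\simeq I$. Together with \eqref{eq:SW},
this gives
\begin{equation}\label{eq:DE}
(S-z)^{-1}\simeq R_z\simeq(b_p\Sigma-z)^{-1}.
\end{equation}
By bounded convergence, $p^{-1}\E\tr R_z=\int(b_pt-z)^{-1}dH_p(t)+o(1)$. Inserting
this in \eqref{eq:bp}, we see that every limit point $b$ of $b_p$ satisfies
\begin{equation}\label{eq:fix}
b=1-y-yz\int\frac{dH(t)}{bt-z}=1-yb\int\frac{t\,dH(t)}{bt-z}.
\end{equation}
The second form shows that $b\ne0$. Put $\om=z/b$, so that $\Im\om\ge0$.
Multiplying \eqref{eq:fix} by $\om$ gives $z=\varphi(\om)$, so $\om$ is not real.
By Lemma \ref{lem:cube}, $\om=\om(z)$ is uniquely determined, and thus
$b_p(z)\to b(z)=z/\om(z)$. By the same lemma, $\om(\cdot)$ is uniformly continuous
on bounded subsets of $\Cp$, so it extends continuously to the real line.

Apply \eqref{eq:DE} with $M=I/p$ and with $M=\Sigma/p$. By (T3), the ESD of $S$
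and $\Psi_p$ converge weakly, almost surely, to nonrandom measures $F$ and $\Psi$
on $[0,K]$. Their Stieltjes transforms are the two integrals in \eqref{eq:fix}.
That equation now says
\begin{equation}\label{eq:b}
b=1-y-yzs_F(z),\qquad 1/b=1+ys_\Psi(z),
\end{equation}
or equivalently
\begin{equation}\label{eq:two}
ys_F(z)=\frac{1-y}{z}-\frac1{\om(z)},\qquad ys_\Psi(z)=\frac{\om(z)}{z}-1 .
\end{equation}
For $x>0$ we have $\om(x)\neq0$, since $\varphi(\om)\to0$ as $\om\to0$. Hence both
transforms extend continuously to $(0,\infty)$, and
$1-y-yx\breve s_F(x)=x/\om(x)\ne0$. By (T3), the two measures have densities
\[
F'(x)=\frac{\Im\om(x)}{\pi y|\om(x)|^2},\qquad
\Psi'(x)=\frac{\Im\om(x)}{\pi yx}=\frac{|\om(x)|^2}{x}F'(x)=\delta(x)F'(x)
\qquad(x>0).
\]

Only the origin remains. Since $t_-\le u_i'\Sigma u_i\le t_+$, the measure $\Psi$
has an atom there if and only if $F$ has one. Suppose they do. Then \eqref{eq:two}
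gives $-\om(0)=y\Psi(\{0\})>0$, and next $yF(\{0\})=y-1$, so that $y>1$.
Conversely, if $y>1$ the atom exists, because $S$ has rank at most $n$. In that
case $d=\Psi(\{0\})/F(\{0\})=-\om(0)/(y-1)$, and the equation $\varphi(\om(0))=0$
is \eqref{eq:zero}. Thus $d\Psi=\delta\,dF$ in all cases. As $\Psi$ has no other
atom, $\Psi_p(x)\to\Psi(x)$ for all $x\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loss}]
Convergence of the ESD has just been shown. All limits below hold almost surely.
Let $r_z(v)=(v-z)^{-1}$. The span of $\{r_z:z\in\Cp\}$ is dense in $C^1[0,K]$, and
hence in $C[0,K]$. Indeed, letting $z\to\infty$ in
$r_z(v)=-\sum_{j\ge0}v^jz^{-j-1}$ shows by induction that its closure contains
every monomial.

Take $M=ee'-I/p$, whose trace norm is at most $2$. By \eqref{eq:DE} and (B.i),
\[
\tr\{Mr_z(S)\}=\int\frac{d(G_p-H_p)(t)}{b(z)t-z}+o(1)\to0 .
\]
By density, $\tr\{Mf(S)\}\to0$ for every continuous $f$. Next, Lemma \ref{lem:loo}
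and \eqref{eq:SW} give
\begin{equation}\label{eq:key}
r_z(S)\,\Sigma\,r_\zeta(S)\simeq\frac{r_z(S)\,S\,r_\zeta(S)}{b(z)b(\zeta)} .
\end{equation}
The right side is a continuous function of $S$ alone, so
$\tr\{Mr_z(S)\Sigma r_\zeta(S)\}\to0$. The bilinear form
$(f,\tilde f)\mapsto\tr\{Mf(S)\Sigma\tilde f(S)\}$ on $C[0,K]$ has norm at most
$2t_+$. By density again, $\tr\{Mf(S)\Sigma f(S)\}\to0$ for every continuous $f$.
Since $p^{-1}\tr\{f(S)\Sigma f(S)\}=\int f^2d\Psi_p$, we have proved
\begin{equation}\label{eq:forms}
e'f(S)e\to\int f\,dF,\qquad e'f(S)\Sigma f(S)e\to\int f^2\delta\,dF .
\end{equation}

Finally take $f=1/g$, and let $F_p^e$ put mass $(u_i'e)^2$ at $v_i$. The first
limit in \eqref{eq:forms}, applied to a countable dense family of functions, shows
that $F_p^e\to F$ weakly. By (B.ii), there is an almost surely finite $C$ such
that, for every $\eta>0$,
\[
\limsup|\widehat\Sigma^{-1}e-f(S)e|^2
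=\limsup\int\Big(\frac1{g_n}-\frac1g\Big)^2dF_p^e
\le C\,F(\{x:\operatorname{dist}(x,N)\le\eta\}).
\]
The bound tends to $0$ with $\eta$. We may therefore replace
$\widehat\Sigma^{-1}e$ by $f(S)e$ in
\[
p\,\mathcal L=
\frac{e'\widehat\Sigma^{-1}\Sigma\widehat\Sigma^{-1}e}{(e'\widehat\Sigma^{-1}e)^2},
\]
and \eqref{eq:main} follows from \eqref{eq:forms}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
(a) By \eqref{eq:DE} with $M=ee'$ and (T3), $F_p^e$ converges almost surely to a
distribution $F_G$ with transform $\int(b(z)t-z)^{-1}dG(t)$. By \eqref{eq:b}, this
is the stated transform, and $Dr_z=\{1+ys_\Psi(z)\}r_z=r_z/b(z)$. So
\eqref{eq:key} gives
\[
e'f(S)\Sigma\tilde f(S)e\to\int x\,(Df)(x)\,(D\tilde f)(x)\,dF_G(x)
\]
for $f=r_z$ and $\tilde f=r_\zeta$. As $D$ is bounded from $C^1[0,K]$ to $C[0,K]$,
this extends by density to all $f,\tilde f\in C^1[0,K]$. The last paragraph of the
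preceding proof now applies with $F_G$ in place of $F$.

(b) Sufficiency is Theorem \ref{thm:loss}. For necessity, let $G$ be any
subsequential limit of $G_p$. Comparing (a) with \eqref{eq:main} gives
\[
\int x\,(Df)^2dF_G\,\Big(\int f\,dF\Big)^2
=\int f^2d\Psi\,\Big(\int f\,dF_G\Big)^2
\]
for every polynomial $f$ that is positive on $[0,K]$. Take $f(x)=x^k+c$ with
$k\ge1$. Both sides are polynomials in $c$ and agree for $c>0$, so they agree at
$c=-\int x^kdF$. There the left side vanishes, while $\int f^2d\Psi>0$ because
$\Psi$ has a nonzero absolutely continuous part. Hence $\int x^kdF_G=\int x^kdF$
for all $k$, and $F_G=F$. Equating the Stieltjes transforms gives
$s_G(\om(z))=s_H(\om(z))$ on $\Cp$. Since $\om$ is continuous and injective, the
identity theorem yields $G=H$. Every subsequential limit of $G_p$ is thus $H$,
which is (B.i).
\end{proof}

\section*{References}
\begingroup\small
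\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Bai, Z. D., Miao, B. Q. and Pan, G. M. (2007). On asymptotics of
eigenvectors of large sample covariance matrix. \emph{Ann. Probab.} 35,
1532--1572.
\item Bai, Z. D. and Silverstein, J. W. (1998). No eigenvalues outside the support
of the limiting spectral distribution of large-dimensional sample covariance
matrices. \emph{Ann. Probab.} 26, 316--345.
\item Benaych-Georges, F. (2022). A short proof of Ledoit--P\'ech\'e's RIE formula
for covariance matrices. arXiv:2201.05690.
\item Biane, P. (1997). On the free convolution with a semi-circular distribution.
\emph{Indiana Univ. Math. J.} 46, 705--718.
\item Bongiorno, C. and Challet, D. (2021). Non-linear shrinkage of the price
return covariance matrix is far from optimal for portfolio optimisation.
arXiv:2112.07521.
\item Chouard, C. (2022). Quantitative deterministic equivalent of sample
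covariance matrices with a general dependence structure. arXiv:2211.13044.
\item Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions.
\emph{Numer. Math.} 31, 377--403.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random
matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces},
Vol. I, 317--366. North-Holland.
\item Dobriban, E. and Sheng, Y. (2021). Distributed linear regression by
averaging. \emph{Ann. Statist.} 49, 918--943.
\item Hastie, T., Montanari, A., Rosset, S. and Tibshirani, R. J. (2022).
Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann.
Statist.} 50, 949--986.
\item Ledoit, O. and P\'ech\'e, S. (2011). Eigenvectors of some large sample
covariance matrix ensembles. \emph{Probab. Theory Related Fields} 151, 233--264.
\item Ledoit, O. and Wolf, M. (2017). Nonlinear shrinkage of the covariance matrix
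for portfolio selection: Markowitz meets Goldilocks. \emph{Rev. Financ. Stud.} 30,
4349--4388.
\item Ledoit, O. and Wolf, M. (2018). Optimal estimation of a large-dimensional
covariance matrix under Stein's loss. \emph{Bernoulli} 24, 3791--3832.
\item Liaw, C. and Treil, S. (2009). Rank one perturbations and singular integral
operators. \emph{J. Funct. Anal.} 257, 1947--1975.
\item Liu, C., Xia, N. and Yu, J. (2016). Shrinkage estimation of covariance
matrix for portfolio choice with high frequency data. arXiv:1611.06753.
\item Louart, C. and Couillet, R. (2018). Concentration of measure and large
random matrices with an application to sample covariance matrices.
arXiv:1805.08295.
\item Markowitz, H. (1952). Portfolio selection. \emph{J. Finance} 7, 77--91.
\item Rubio, F., Mestre, X. and Palomar, D. P. (2012). Performance analysis and
optimal selection of large minimum variance portfolios under estimation risk.
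\emph{IEEE J. Sel. Top. Signal Process.} 6, 337--350.
\item Silverstein, J. W. (1995). Strong convergence of the empirical distribution
of eigenvalues of large dimensional random matrices. \emph{J. Multivariate Anal.}
55, 331--339.
\item Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral
distribution of large dimensional random matrices. \emph{J. Multivariate Anal.}
54, 295--309.
\item Stark, T. and D\"ornemann, N. (2026). Quantitative resolvent calculus for
sample covariance matrices. arXiv:2610.33087.
\item Stark, T., K\"ostenberger, G. and D\"ornemann, N. (2026). Beyond weak
convergence of signed spectral measures: Eigenvector overlaps and high-dimensional
prediction risk. arXiv:2611.14836.
\item Yaskov, P. (2015). A short proof of the Marchenko--Pastur theorem.
arXiv:1506.04922.
\item Zheng, X. and Li, Y. (2011). On the estimation of integrated covariance
matrices of high dimensional diffusion processes. \emph{Ann. Statist.} 39,
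3121--3151.
\end{list}
\endgroup

\end{document}
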